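# Sharp Lower Bounds for Feature Adaptation on Subsets of the Grassmannian

Claude

*Autonomous unpublished manuscript*

The actor-critic algorithms of Prabuchandran, Bhatnagar, and Borkar tune $K$ features by minimizing the mean square Bellman error over the whole Grassmannian, where every local minimum is global. To save memory, those authors propose searching a parameterized subset instead. We determine the worst-case price of this restriction. Suppose a compact family with a Lipschitz parameterization by $p$ parameters spans a space of dimension $N_0$. Then, for every discount factor, some Markov Decision Process (MDP) has at least $\lceil N_0/(p+K)\rceil$ local minima with distinct values. The same holds for the average cost, with dimensions counted modulo constants, if no feature subspace contains the constants. The bound is attained whenever $p\geq1$ and $N_0\geq p+K$.

At long horizons, non-global local minima occur even when the value function is exactly representable. For a family of nonconvexity $\eta$, this happens in some MDP once the discount factor satisfies $1-\gamma<\eta^2/5$, and the exponent 2 is optimal. Finally, for any $C^2$ family with $N_0>p+K$ and any regular parameter, we construct an average cost MDP in which the restricted algorithm, started near that parameter with small step-sizes, converges with probability close to one to the worst policy in its class.

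Additional Key Words and Phrases: Markov decision processes, actor-critic algorithms, feature adaptation, Grassmann manifold, Bellman error, spurious local minima

## 1. INTRODUCTION

We first recall why one would restrict a feature search.

### 1.1. Feature Adaptation Preliminaries

A linear critic approximates the value function of an $N$-state MDP within a $K$-dimensional subspace. A poor subspace biases the policy gradient supplied to the actor. Prabuchandran et al. [2016], hereafter PBB, address this by moving the subspace along the Grassmannian so as to reduce the mean square Bellman error (MSBE). Their Theorem 5.1 states that every local minimum of this search is global and represents the value function exactly. Their argument for convergence to locally optimal policies rests on that fact.

A point of the Grassmannian, however, takes about $NK$ numbers to store. In Remark 4.2, PBB therefore propose searching a parameterized subset, or adding a sparsity penalty. A subset with $p$ parameters requires only $p+K$ adjustable numbers, while the functions it represents may span a space of much larger dimension $N_0$. We call $N_0/(p+K)$ its *compression ratio*. We ask whether a well-designed subset can have a ratio above one and retain the guarantees of PBB.

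### 1.2. Our Contributions

The answer is negative for every design. Our results concern finite MDPs and, in the average cost case, subspaces that do not contain the constant vector, as in PBB.

1. For every compact, Lipschitz-parameterized family and either cost criterion, the worst-case number of distinct local minimum values is at least the compression ratio (Theorem 3.2). The bound is exact (Theorem 3.3), and it holds already for reversible chains arbitrarily close to independent sampling. A family whose local minima are always global thus represents nothing more than $p+K$ fixed features do.

2. Suppose the value function is known to be representable. For each $N\geq4$, the largest nonconvexity that a family can have without non-global local minima is of order $\sqrt{1-\gamma}$ (Theorems 4.2 and 4.5). The constant in the upper bound is independent of $N$. For the average cost, no nonconvexity is possible.

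3. These local minima can defeat the actor. For the average cost and any $C^2$ family with ratio above one, every regular parameter is a trap in some two-action MDP. Started nearby with small step-sizes, the algorithm converges with high probability to the worst policy in its class, although every policy in the class has a representable value function (Theorem 5.1).

### 1.3. Related Work

Grassmannian feature search was introduced for policy evaluation in Bhatnagar et al. [2013]. Parameterized bases are tuned in Menache et al. [2005], Yu and Bertsekas [2009], and, within an actor-critic scheme, Di Castro and Mannor [2010]. These works do not give lower bounds valid for all parameterizations.

We next discuss nonlinear least squares. By the classical Bunt–Motzkin theorem, nearest points in a closed nonconvex subset of Euclidean space cannot always be unique; see Braess [1986] for background. Large numbers of local minima are known for particular models, such as rational functions [Wolfe 1974] and single neurons [Auer et al. 1996]. Venturi et al. [2019] relate spurious valleys of two-layer networks to an intrinsic dimension, of which our quantity $R$ below is an analog. For rank-one matrix recovery, Zhang et al. [2018] choose the measurements so as to make a prescribed point a spurious local minimum. Sections 4 and 5 follow that idea, with the added constraint that the quadratic form must come from a Markov chain and its own stationary distribution.

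The closest general result that we know is Theorem 17 of Christof [2021]. For continuous conic models satisfying an expressiveness condition and having unrealizable targets, it gives an alternative: some targets have infinitely many best approximations, or some have spurious local minima or basins. We show that an arbitrarily small change of the quadratic form always produces spurious local minima, and we obtain the optimal lower bound on their number. A key step adapts the argument behind the Fenchel–Bunt refinement of Carathéodory's theorem (see Hanner and Rådström [1951]).

Section 2 fixes the setting. Section 3 counts local minima, Section 4 treats representable value functions, and Section 5 analyzes the control algorithm. Section 6 concludes.

## 2. THE MDP FRAMEWORK AND FEATURE FAMILIES

### 2.1. The Bellman Error

Under a fixed policy, an MDP on $\{1,\ldots,N\}$ is given by a transition matrix $P$ and a cost vector $k$. Until Section 5, "MDP" means such a pair.

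ASSUMPTION 1. *The matrix $P$ is irreducible and aperiodic.*

Let $d$ be the stationary distribution, $D=\operatorname{diag}(d)$, and $e$ the vector of ones. We write $\|u\|_D^2=u^TDu$, define $\|u\|_\mu$ likewise for a distribution $\mu$, and set $\operatorname{sp}(u)=\max_i u_i-\min_i u_i$.

We treat both criteria together by taking $\gamma\in(0,1]$, where $\gamma=1$ denotes the average cost. Let $\Delta=I-\gamma P$. The value function $V$ solves $\Delta V=k$ if $\gamma<1$, and $\Delta V=k-\rho e$ with $\rho=d^Tk$ if $\gamma=1$. Any vector $V$ is the value function of the cost $k=\Delta V$. The MSBE of a vector $z$ is $g(z-V)$, where

$$g(u)=\|\Delta u\|_D^2 .$$

We write $g(u,u')$ for the associated bilinear form.

Let $E=\mathbb R^N$ if $\gamma<1$. If $\gamma=1$, let $E=\mathbb R^N/\mathbb Re$, which we identify with $e^\perp$. In both cases $g$ is positive definite on $E$.

### 2.2. Subsets of the Grassmannian

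Let $\mathcal M$ be the Grassmannian of $K$-dimensional subspaces of $\mathbb R^N$. A *family* is a nonempty set $\mathcal N\subset\mathcal M$. In Sections 2 through 4 we assume the following.

ASSUMPTION 2. *The family $\mathcal N$ is compact. If $\gamma=1$, no $S\in\mathcal N$ contains $e$.*

The second condition is Assumption 4 of PBB. We say that $\mathcal N$ has *$p$ parameters* if its members are the column spaces of $\Phi(s)$, $s\in U$, where $U\subset\mathbb R^p$ is compact and $\Phi:U\to\mathbb R^{N\times K}$ is Lipschitz.

The objective of the feature search is

$$F(S)=\min_{z\in S}g(z-V).$$

Its minimizer $\hat V(S)$ is the $g$-orthogonal projection of $V$ onto $S$. It depends continuously on $S$ in a neighborhood of $\mathcal N$. A *local minimum value* is the value of $F$ at a local minimum relative to $\mathcal N$. A local minimum is *spurious* if it is not global.

Let $C\subset E$ be the union of the images in $E$ of the subspaces in $\mathcal N$. This is the set of *representable* functions. It is closed by Assumption 2, and it is invariant under multiplication by real scalars. Let $W=\operatorname{span}C$ and $N_0=\dim W$. Let $R$ be the least $m$ such that every vector of $W$ is a sum of $m$ elements of $C$.

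LEMMA 2.1. *For a family with $p$ parameters, $R\geq N_0/(p+K)$.*

PROOF. The map $(s_j,r_j)_{j\leq R}\mapsto\sum_j\Phi(s_j)r_j$ is locally Lipschitz and takes a subset of $\mathbb R^{R(p+K)}$ onto $W$. Such maps do not increase Hausdorff dimension. □

LEMMA 2.2. *Let $z$ be a local minimum of $g(\cdot-V)$ on $C$. Then every $S\in\mathcal N$ that represents $z$ is a local minimum of $F$, with $\hat V(S)=z$ in $E$.*

PROOF. The point $z$ is a local minimum of a convex function on $S$, so $\hat V(S)=z$. For $S'\in\mathcal N$ near $S$, the point $\hat V(S')\in C$ is near $z$. Hence $F(S')\geq g(z-V)=F(S)$. □

## 3. THE NUMBER OF LOCAL MINIMA

### 3.1. The Lower Bound

Let $J=ee^T/N$, and let $g_0$ be the form $g$ for $P=J$. We first show that chains near $J$ realize all forms near $g_0$, up to scale.

LEMMA 3.1. *Every quadratic form on $E$ sufficiently close to $g_0$ is a positive multiple of the form $g$ of a reversible chain $P$ with positive entries. Further, $P\to J$ as the form tends to $g_0$.*

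PROOF. Let $H$ be the symmetric $N\times N$ matrix of the form. The matrix of $g_0$ is $(I-\gamma J)^2/N$. If $\gamma<1$, rescale $H$ so that $e^THe=(1-\gamma)^2$, and put $d=He/(1-\gamma)^2$. If $\gamma=1$, then $He=0$, and we put $d=e/N$. In both cases $d$ is a probability vector near $e/N$, and $D^{-1}He=(1-\gamma)^2e$. Define

$$B=D^{-1/2}\big(D^{-1/2}HD^{-1/2}\big)^{1/2}D^{1/2},\qquad P=(I-B)/\gamma .$$

Then $Be=(1-\gamma)e$, the matrix $DB$ is symmetric, and $B^TDB=H$. Thus $Pe=e$ and $DP$ is symmetric. The positive semidefinite square root is continuous, and $P=J$ when the form is $g_0$. For nearby forms, $P$ is therefore a positive stochastic matrix with stationary distribution $d$ and with $\Delta=B$. □

THEOREM 3.2. *For every family and every $\gamma\in(0,1]$, there is an MDP for which $F$ has at least $R$ distinct local minimum values. Its chain can be taken reversible and arbitrarily close to $J$. For a family with $p$ parameters, the number of these values is at least*

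$$\left\lceil \frac{N_0}{p+K}\right\rceil .$$

*In particular, if such a family has no spurious local minimum in any MDP with the given $\gamma$, then $C$ is a linear space of dimension at most $p+K$.*

PROOF. In this proof, norms, inner products, and distances are those of $g_0$.

*Step 1: a target with many nearest points.* Let $X=\{x\in C:|x|=1\}$. This set is compact and symmetric and spans $W$, so $\operatorname{conv}X$ is a compact neighborhood of $0$ in $W$. Choose a nonzero $b\in W$ that is not a sum of fewer than $R$ elements of $C$. Rescale it to lie on the boundary of $\operatorname{conv}X$ in $W$. A supporting hyperplane gives $v\in W$ with $\langle v,b\rangle=1$ and $\langle v,x\rangle\leq1$ on $X$. Put

$$Z=\{x\in X:\langle v,x\rangle=1\}.$$

Then $b\in\operatorname{conv}Z$. For $x\in X$ and $t\geq0$,

$$|tx-v|^2-|v|^2=t^2-2t\langle v,x\rangle\geq-1,$$

with equality exactly when $t=1$ and $x\in Z$. Hence $Z$ is the set of points of $C$ nearest to $v$.

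*Step 2: a disconnected section of $Z$.* Write $b=\sum_{j=1}^m\lambda_jx_j$ as a convex combination of points of $Z$, with $m$ minimal. Then $m\geq R$ and all $\lambda_j>0$. The $x_j$ are affinely independent, by Carathéodory's theorem. Let $A$ be their affine hull.

For $z\in Z\cap A$, write $z=\sum_j\beta_j(z)x_j$ with $\sum_j\beta_j(z)=1$, and let $M=\max_j\beta_j(z)/\lambda_j$. Then $M\geq1$, and

$$b=\frac1M z+\sum_{j=1}^m\Big(\lambda_j-\frac{\beta_j(z)}{M}\Big)x_j$$

is a convex combination of points of $Z$. If two indices attained $M$, it would use at most $m-1$ points. So exactly one index attains $M$.

Let $Z_j$ be the set of $z\in Z\cap A$ for which $j$ attains $M$. These sets are compact and disjoint, they cover $Z\cap A$, and $x_j\in Z_j$.

*Step 3: isolating the section.* For $\tau>0$, set

$$Q(z)=|z-v|^2+\tau\operatorname{dist}(z,A)^2.$$

This is a quadratic polynomial whose minimizers on $C$ are exactly the points of $Z\cap A$. Fix $\tau$ so small that Lemma 3.1 applies to its quadratic part. Choose $\varrho>0$ so that the compact sets

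$$U_j=\{z\in C:\operatorname{dist}(z,Z_j)\leq\varrho\}$$

are disjoint. On the compact subset of $U_j$ where the distance equals $\varrho$, the function $Q$ strictly exceeds $\min_CQ$. Thus, for all small $\zeta\in E$, every minimizer in

$$h_j(\zeta)=\min_{z\in U_j}\big(Q(z)+\langle\zeta,z\rangle\big)$$

is at distance less than $\varrho$ from $Z_j$. It is therefore a local minimum of $Q+\langle\zeta,\cdot\rangle$ on $C$.

*Step 4: separating the values.* Each $h_j$ is finite and concave, hence continuous and differentiable almost everywhere. Where it is differentiable, its gradient is its minimizer, which lies in $U_j$. Since the $U_j$ are disjoint, two of these functions cannot agree on a nonempty open set. The closed sets $\{h_i=h_j\}$, $i\neq j$, are thus nowhere dense, and we may choose a small $\zeta$ outside all of them.

By completing the square and applying Lemma 3.1, we can write $Q(z)+\langle\zeta,z\rangle=c\,g(z-V)+c'$ for some chain, some $V$, and some $c>0$. Lemma 2.2 now gives $m$ distinct local minimum values. The remaining claims follow from Lemma 2.1 and the fact that $R=1$ means $C=W$. □

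### 3.2. Sharpness

THEOREM 3.3. *Let $p,K\geq1$ and $p+K\leq N_0\leq\dim E$. There is a family with $p$ parameters, spanning $N_0$ dimensions, that has at most $\lceil N_0/(p+K)\rceil$ local minimum values in every MDP.*

PROOF. Let $m=\lceil N_0/(p+K)\rceil$. Choose subspaces $W_1,\ldots,W_m$ of $E$, each of dimension $p+K$, whose sum has dimension $N_0$. Fix $S_j\subset W_j$ of dimension $K-1$, and let

$$\mathcal N_j=\{S\in\mathcal M:S_j\subset S\subset W_j\},\qquad \mathcal N=\bigcup_j\mathcal N_j .$$

Each $\mathcal N_j$ is obtained by letting one feature range over a closed $p$-dimensional hemisphere. So $\mathcal N$ has $p$ parameters, with $U$ a union of $m$ disjoint balls.

Fix an MDP. Write $S\in\mathcal N_j$ as $S_j+\mathbb R\phi$, where $\phi\in W_j$ is $g$-orthogonal to $S_j$ and $g(\phi)=1$. Then $F(S)$ is a constant minus $g(V,\phi)^2$. On a sphere of positive dimension, the square of a linear functional has only one local maximum value. Hence $F$ has one local minimum value on each $\mathcal N_j$. A local minimum on $\mathcal N$ is also a local minimum on any $\mathcal N_j$ containing it, and the bound follows. □

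*Remark 3.4.* The experiments of PBB use as a baseline the cosine features of Di Castro and Mannor [2010], with a scalar frequency parameter. The entries of the first feature have distinct frequencies, so its values span $\mathbb R^N$. For $N=1000$ and $K=20$, on any compact parameter interval of positive length where the features and $e$ are independent, Theorem 3.2 gives an average cost MDP with at least $\lceil999/21\rceil=48$ local minimum values.

*Remark 3.5.* The bound also covers penalties. Let $\Omega\geq0$ be continuous on $\mathcal M$, with zero set a family $\mathcal N$. Take the MDP of Theorem 3.2 and a small compact neighborhood $\mathcal N'$ of $\mathcal N$. Minimize $F+\lambda\Omega$ over the compact set $\{S\in\mathcal N':\operatorname{dist}(\hat V(S),Z_j)\leq\varrho\}$. As $\lambda\to\infty$, the minimizers accumulate at minimizers of $F$ on the part of this set in $\mathcal N$. These are interior points of the set by Step 3, and the minimal values converge to the distinct values of Step 4. So $F+\lambda\Omega$ has at least $R$ local minimum values on $\mathcal M$ for large $\lambda$. Rescaling the costs gives the same conclusion for any prescribed $\lambda>0$.

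## 4. REPRESENTABLE VALUE FUNCTIONS

The value function in Theorem 3.2 need not lie in $C$. We now require $V\in C$, so that the global minimum of $F$ is zero.

For distinct $x,y\in\bigcup_{S\in\mathcal N}S$ and a distribution $\mu$ with positive entries, let

$$\eta(x,y,\mu)=\frac{\inf\big\{\|z+ce-\tfrac12(x+y)\|_\mu:\ z\in S\in\mathcal N,\ c\in\mathbb R\big\}}{\|x-y\|_\infty}.$$

The *nonconvexity* $\eta(\mathcal N)$ is the supremum of these ratios. Taking $z=y$ shows that it is at most $1/2$. When $\gamma=1$, it is positive exactly when the closed set $C$ is not a linear space.

### 4.1. A Chain That Hides One Direction

We construct a chain whose Bellman error is nearly insensitive to a prescribed nonconstant vector $u$. Relabel the states so that $u_1=\min_iu_i$ and $u_N=\max_iu_i$. For a positive distribution $\mu$, put

$$\alpha=\frac{u-u_1e}{\operatorname{sp}(u)},\qquad \bar\alpha=\mu^T\alpha\in(0,1),$$

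$$\xi(w)=\frac{w_N-w_1}{\operatorname{sp}(u)},\qquad Lw=w-w_1e-(w_N-w_1)\alpha .$$

The vector $Lw$ differs from $w-\xi(w)u$ by a multiple of $e$, and $\ker L=\operatorname{span}(e,u)$.

From a state $1<i<N$, the chain moves to $N$ with probability $\alpha_i$ and to $1$ otherwise. From $i\in\{1,N\}$, it draws its next state from $\mu$ with probability $\epsilon_i\in(0,1)$ and stays put otherwise. Assumption 1 holds.

LEMMA 4.1. *For a normalizing constant $f>0$, the stationary distribution is*

$$d_1=\frac{f(1-\bar\alpha)}{\epsilon_1},\qquad d_N=\frac{f\bar\alpha}{\epsilon_N},\qquad d_i=f\mu_i\quad(1<i<N).$$

*For every $w$,*

$$\frac{\|(I-P)w\|_D^2}{f}=\|Lw\|_\mu^2+\epsilon_1(1-\bar\alpha)(w_1-\mu^Tw)^2+\epsilon_N\bar\alpha(w_N-\mu^Tw)^2. \tag{1}$$

PROOF. The mass redrawn from $\mu$ in one step is $d_1\epsilon_1+d_N\epsilon_N=f$, which gives balance at each $1<i<N$. Balance at $N$ reads $d_N\epsilon_N=f\mu_N+\sum_{1<i<N}f\mu_i\alpha_i=f\bar\alpha$, and state $1$ is symmetric.

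Next, $((I-P)w)_i$ equals $(Lw)_i$ for $1<i<N$, and equals $\epsilon_i(w_i-\mu^Tw)$ otherwise. Since $(Lw)_1=(Lw)_N=0$, Equation (1) follows. □

THEOREM 4.2. *Let $\eta=\eta(x,y,\mu)>0$ and $1-\gamma\leq\eta^2/5$. There is an MDP with $V=y$ and a spurious local minimum $S$ such that*

$$\operatorname{sp}(\hat V(S)-V)>\tfrac12\operatorname{sp}(x-y).$$

*Its chain satisfies $P^2\geq(\eta^2/5)\,e\mu^T$ entrywise, so it mixes in time $O(\eta^{-2})$, uniformly in $N$.*

PROOF. Let $u=x-y$, and rescale so that $\|u\|_\infty=1$. Since $\eta>0$, the vector $u$ is nonconstant. Use the chain above with $\epsilon_1=\epsilon_N=\epsilon=\eta^2/4\leq1/16$, and let $k=\Delta y$. Then $P^2\geq\epsilon(1-\epsilon)e\mu^T$, which gives the mixing claim. Also $1/f\leq1/\epsilon+1$, so $f\geq4\eta^2/17$.

We have $\Delta w=\gamma(I-P)w+(1-\gamma)w$ and $w^TD(I-P)w\geq0$. Therefore

$$\gamma\|(I-P)w\|_D\leq\sqrt{g(w)}\leq\gamma\|(I-P)w\|_D+(1-\gamma)\|w\|_\infty. \tag{2}$$

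By Equation (1),

$$\|(I-P)u\|_D^2=f\epsilon\,\bar\alpha(1-\bar\alpha)\operatorname{sp}(u)^2\leq f\eta^2/4 .$$

Since $\gamma\geq0.95$, we also have $\gamma\sqrt f\,\eta/2\geq0.95\,\eta^2/\sqrt{17}>1-\gamma$. The upper bound in Equation (2) now gives

$$g(x-y)<\gamma^2f\eta^2. \tag{3}$$

Suppose $z\in C$ and $\xi(z-y)=1/2$. Then $L(z-y)$ differs from $z-(x+y)/2$ by a constant, so $\|L(z-y)\|_\mu\geq\eta$. Equations (1) and (2) give

$$g(z-y)\geq\gamma^2f\eta^2. \tag{4}$$

Minimize the coercive function $g(\cdot-y)$ over the closed set $\{z\in C:\xi(z-y)\geq1/2\}$, which contains $x$. By Equations (3) and (4), any minimizer $z$ has $\xi(z-y)>1/2$. It is thus a local minimum on $C$, with $\operatorname{sp}(z-y)>\operatorname{sp}(u)/2$ and positive error. Lemma 2.2 completes the proof. □

COROLLARY 4.3. *Let $\gamma=1$, and suppose that $C$ is not a linear space. For every $M$, some MDP with $V\in C$ has a spurious local minimum $S$ with $\operatorname{sp}(\hat V(S)-V)>M\operatorname{sp}(V)$.*

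PROOF. As $C$ is closed and nonconvex, some segment has its endpoints $x,y$ in $C$ and its relative interior outside $C$. By scale invariance, $x\neq0$ in $E$ and $(tx+y)/2\notin C$ for all $t>0$. Apply Theorem 4.2 to $tx$ and $y$, with $t$ large. □

*Remark 4.4.* Consider the subspaces having an orthonormal basis of vectors with at most $\sigma$ nonzero entries each, where $m=K\sigma\leq N/4$. They represent exactly the vectors with at most $m$ nonzero entries. Let $x$ and $-y$ be indicators of disjoint sets of size $m$. Let $\mu$ approach the uniform distribution on $4m$ states containing both sets. For representable $z$, the vector $z-(x+y)/2$ equals $\pm1/2$ on at least $m$ of these states and $0$ on at least $m$ others. Its variance under that uniform distribution is at least $1/64$, so $\eta(\mathcal N)\geq1/8$. Theorem 4.2 therefore applies to sparse features whenever $\gamma>1-1/320$, however large $N$ is.

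### 4.2. A Matching Construction

By Theorem 4.2, a family without spurious local minima for representable $V$ has $\eta(\mathcal N)\leq\sqrt{5(1-\gamma)}$. This order is attained.

THEOREM 4.5. *For each $N\geq4$, there is $c_N>0$ with the following property. For every $\gamma\in(0,1)$, some family with $p=K=1$, $N_0=N$, and $\eta(\mathcal N)\geq c_N\sqrt{1-\gamma}$ has no spurious local minimum in any MDP with discount factor $\gamma$ and $V\in C$.*

The difficulty is to obtain an estimate uniform over all chains, whose stationary probabilities may be arbitrarily small. We compare $g$ with a Dirichlet form, as used for temporal difference learning by Ollivier [2018]. We then use a determinant expansion of the kind that bounds weighted least squares solutions independently of the weights [Ben-Tal and Teboulle 1990].

Let $\Lambda$ consist of the functionals $u\mapsto u_i$ and $u\mapsto u_i-u_j$, $i<j$. Call a pair of vectors $(\chi_1,\chi_2)$ *generic* if $\lambda(\chi_1)\lambda'(\chi_2)\neq\lambda'(\chi_1)\lambda(\chi_2)$ for all distinct $\lambda,\lambda'\in\Lambda$. Any two of these functionals are linearly independent, so almost every pair is generic. In this subsection, $|\cdot|$ is the Euclidean norm.

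LEMMA 4.6. *Each generic pair has a neighborhood and a constant $c$ such that the following holds for all $(\psi_1,\psi_2)$ in the neighborhood, all chains, and all $\gamma<1$. If $t_1\psi_1+t_2\psi_2+\zeta$ is $g$-orthogonal to $\psi_1$ and $\psi_2$, then*

$$|(t_1,t_2)|\leq \frac{c\,|\zeta|}{\sqrt{1-\gamma}} .$$

PROOF. By stationarity,

$$\mathcal E(u):=u^TD\Delta u=(1-\gamma)\|u\|_D^2+\frac\gamma2\sum_{i,j}d_iP_{ij}(u_i-u_j)^2=\sum_{\lambda\in\Lambda}m_\lambda\lambda(u)^2$$

for some weights $m_\lambda\geq0$. The Cauchy–Schwarz inequality gives $\mathcal E(u)^2\leq\|u\|_D^2\,g(u)\leq\mathcal E(u)g(u)/(1-\gamma)$. Moreover, $2\mathcal E(u)-g(u)=\|u\|_D^2-\gamma^2\|Pu\|_D^2\geq0$. Hence

$$(1-\gamma)\mathcal E\leq g\leq2\mathcal E. \tag{5}$$

Put $\mathcal E_*(z)=\min_t\mathcal E(z-t\psi_2)$, and define $g_*$ in the same way. Lagrange's identity gives

$$\mathcal E(\psi_2)\,\mathcal E_*(z)=\sum_{\{\lambda,\lambda'\}}m_\lambda m_{\lambda'}\big(\lambda(z)\lambda'(\psi_2)-\lambda'(z)\lambda(\psi_2)\big)^2,$$

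where the sum is over unordered pairs of distinct functionals. For $z=\psi_1$, each expression in parentheses is bounded away from zero on a small neighborhood of the generic pair. For $z=\zeta$, each is $O(|\zeta|)$. Comparing term by term gives $\mathcal E_*(\zeta)\leq c'|\zeta|^2\mathcal E_*(\psi_1)$, with $c'$ independent of the weights.

The orthogonality hypothesis and Pythagoras' theorem give $g(\zeta-t\psi_2)\geq g(t_1\psi_1+(t_2+t)\psi_2)$ for all $t$. So $g_*(\zeta)\geq t_1^2g_*(\psi_1)$, and Equation (5) yields

$$(1-\gamma)\,t_1^2\,\mathcal E_*(\psi_1)\leq g_*(\zeta)\leq2c'|\zeta|^2\,\mathcal E_*(\psi_1).$$

Since $\mathcal E_*(\psi_1)>0$, this bounds $t_1$. Exchanging the indices bounds $t_2$. □

PROOF OF THEOREM 4.5. Fix a basis $\chi_1,\ldots,\chi_N$ with $(\chi_1,\chi_2)$ generic and $\chi_N=e$. Constants below depend only on this basis. For $0<\tau\leq1$, let $\mathcal N$ consist of the lines spanned by

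$$\phi(s)=\chi_1\cos s+\chi_2\sin s+\tau\sum_{j=3}^N\chi_j\cos\big((2j-3)s\big),\qquad s\in\mathbb R .$$

The trigonometric coefficients are linearly independent, so $N_0=N$.

Define $h_j(r\cos s,r\sin s)=r\cos((2j-3)s)$ for real $r$. This is consistent because $2j-3$ is odd. Each $h_j$ is Lipschitz on $\mathbb R^2$ and smooth away from the origin. The set $C$ is the image of

$$v(w)=w_1\chi_1+w_2\chi_2+\tau\sum_{j=3}^Nh_j(w)\chi_j .$$

Let $V=v(w^*)$, and let $S=\mathbb R\phi(s)$ be a local minimum, with $\hat V(S)=v(w)$.

If $w=0$, then $F(S)=g(V)$, which is the largest possible value of $F$. So $g(V,\phi(\cdot))$ vanishes near $s$, and by analyticity it vanishes everywhere. Thus $V=0$ and $F(S)=0$.

If $w\neq0$, the first-order conditions make $V-v(w)$ $g$-orthogonal to $\phi(s)$ and $\phi'(s)$. It is then $g$-orthogonal to $\psi_i=\partial_iv(w)=\chi_i+O(\tau)$ for $i=1,2$. With $t=w^*-w$, the Lipschitz bounds give

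$$V-v(w)=t_1\psi_1+t_2\psi_2+\zeta,\qquad|\zeta|=O(\tau|t|).$$

Take $\tau$ to be a sufficiently small constant times $\sqrt{1-\gamma}$. Lemma 4.6 gives $|t|\leq|t|/2$, so $w=w^*$ and again $F(S)=0$.

It remains to bound the nonconvexity. Let $z^{(j)}$ denote the coordinates of $z$ in our basis, and let $\Xi(z)=z^{(3)}-\tau h_3(z^{(1)},z^{(2)})$. This function has Lipschitz constant $O(1)$. It vanishes on $C+\mathbb Re$, since $N\geq4$. At the midpoint of $\phi(\pi/3)$ and $\phi(-\pi/3)$, it equals $-3\tau/2$. Taking $\mu$ uniform shows that $\eta(\mathcal N)$ is at least a constant times $\tau$. □

## 5. THE RESTRICTED ACTOR-CRITIC CONTROL ALGORITHM

### 5.1. The Algorithm

We now take $\gamma=1$. Let $\Phi$ be a $C^2$ map from an open subset of $\mathbb R^p$ to $\mathbb R^{N\times K}$. Write $\omega=(s,r)$ and $v(\omega)=\Phi(s)r$. There are two actions, $0$ and $1$. In every state, the Gibbs policy $\pi_\theta$ chooses action $1$ with probability $q(\theta)=1/(1+\exp(-\theta))$. Fix $\bar\theta>0$, and let $\Gamma$ be the projection onto $[-\bar\theta,\bar\theta]$.

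In state $X_n$, the algorithm draws an action $Z_n$ from $\pi_{\theta_n}$ and observes $X_{n+1}$. As in PBB and Baird [1995], it also draws a conditionally independent sample $\tilde X_{n+1}$ from $P^{\theta_n}(X_n,\cdot)$. The updates are

$$\begin{aligned}
\delta_n&=k(X_n,Z_n)-\rho_n+v_{X_{n+1}}(\omega_n)-v_{X_n}(\omega_n),\\
\rho_{n+1}&=\rho_n+a(n)\big(k(X_n,Z_n)-\rho_n\big),\\
r_{n+1}&=r_n+a(n)\,\delta_n\nabla_r\big(v_{X_n}-v_{\tilde X_{n+1}}\big)(\omega_n),\\
s_{n+1}&=s_n+b(n)\,\delta_n\nabla_s\big(v_{X_n}-v_{\tilde X_{n+1}}\big)(\omega_n),\\
\theta_{n+1}&=\Gamma\big(\theta_n-c(n)\,\delta_n(Z_n-q(\theta_n))\big).
\end{aligned} \tag{6}$$

This is Algorithm 1 of PBB with the Grassmannian step replaced by a sampled MSBE gradient step in $s$.

ASSUMPTION 3. *Each of $a(n),b(n),c(n)$ is positive, nonincreasing, square summable, and not summable. Further, $b(n)/a(n)\to0$ and $c(n)/b(n)\to0$.*

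Call $\omega^\circ$ *regular* if $e$ and the $p+K$ partial derivatives of $v$ at $\omega^\circ$ are linearly independent, and let $T$ be the span of these vectors. If the features span more than $p+K$ dimensions modulo constants, some representable function lies outside $T$.

### 5.2. Convergence Analysis

THEOREM 5.1. *Let $\omega^\circ$ be regular, and let $y$ be any representable function outside $T$. There are a two-action MDP and a neighborhood $O$ of $\omega^\circ$ such that:*

(i) *Every policy $\pi_\theta$ has differential value function $y$, and the average cost $\rho(\theta)$ has strictly positive derivative.*

(ii) *Start Equation (6) at time $n_0$, under Assumption 3, with $\omega_{n_0}\in O$ and $\rho_{n_0}=0$. Then $\Pr(\theta_n\to\bar\theta)\to1$ as $n_0\to\infty$, uniformly over $\omega_{n_0}$, the initial state, and $\theta_{n_0}\in[-\bar\theta,\bar\theta]$.*

The actor may thus start at the best policy in its class and end at the worst. The proof uses the Poisson equation method for Markov noise [Benveniste et al. 1990] and a lock-in argument in the manner of Borkar [2008].

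PROOF. *Step 1: the MDP.* Let $u=v(\omega^\circ)-y$. Since $v(\omega^\circ)\in T$, we have $u\notin T$. Use the notation of Section 4.1 with $\mu$ uniform, and put

$$w=w(\omega)=v(\omega)-y,\qquad G_0(\omega)=\|Lw\|_\mu^2,\qquad\beta=u_N-\mu^Tu>0 .$$

Because $\ker L=\operatorname{span}(e,u)$, regularity implies that $Lw$ has injective differential at $\omega^\circ$. So $G_0$ vanishes at $\omega^\circ$ and has positive definite Hessian there. Choose a closed ball $\mathcal B$ centered at $\omega^\circ$ on which $G_0$ and $\nabla G_0$ vanish only at the center, and on which

$$w_N-\mu^Tw\geq\beta/2 .$$

Let $\mathcal B'$ be the concentric open ball of half the radius. Choose $h>0$ with $G_0\geq5h$ on $\mathcal B\setminus\mathcal B'$, and let $O=\{\omega\in\mathcal B':G_0(\omega)<h\}$.

For action $a\in\{0,1\}$, let $P_a$ be the chain of Section 4.1 with $\epsilon_1=\epsilon$ and $\epsilon_N=(1+a)\epsilon$, where $\epsilon<1/2$. Then $P^\theta$ has the same form, with $\epsilon_N=(1+q(\theta))\epsilon$. Let $g_\theta$ and $f_\theta$ be its form and its normalizing constant. By Equation (1),

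$$G(\theta,\omega):=g_\theta(w)/f_\theta$$

and its $\omega$-gradient are within $O(\epsilon)$ of $G_0$ and its gradient, uniformly on $[-\bar\theta,\bar\theta]\times\mathcal B$. Fix $\epsilon$ so small that, on this set and for some $\sigma>0$,

$$|G-G_0|\leq h,\qquad\text{and}\qquad|\nabla_\omega G|\geq\sigma\ \text{ wherever } G_0\geq h. \tag{7}$$

Define the costs by

$$k(i,a)=((I-P_a)y)_i+a\kappa,\qquad\kappa=\epsilon\bar\alpha\beta/16 .$$

The expected cost vector of $\pi_\theta$ is $(I-P^\theta)y+q(\theta)\kappa e$. Hence $V^\theta=y$ and $\rho(\theta)=\kappa q(\theta)$, which proves (i).

*Step 2: the mean updates.* Freeze $(\rho,\omega,\theta)$, with $\omega\in\mathcal B$. Given state $i$ and action $a$, the mean of $\delta$ is $a\kappa-\rho+((P_a-I)w)_i$. Average over the stationary distribution $d$ of $P^\theta$. Conditional independence and $d^T(I-P^\theta)=0$ give

$$\mathbb E\big[\delta\,\nabla_\omega(v_X-v_{\tilde X})\big]=-\tfrac12f_\theta\nabla_\omega G. \tag{8}$$

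Lemma 4.1 gives $f_\theta\geq\epsilon/2$ and $d_N\geq\bar\alpha/4$. Writing $q=q(\theta)$, we obtain

$$\mathbb E[\delta(Z-q)]=q(1-q)\big[\kappa-\epsilon d_N(w_N-\mu^Tw)\big]\leq-q(1-q)\kappa. \tag{9}$$

Thus, throughout $\mathcal B$, the estimated policy gradient has the wrong sign.

*Step 3: the noise.* Take $n_0$ so large that $c(n)\leq b(n)\leq a(n)$ and $A_n:=\sum_{l\geq n}a(l)^2\leq1$ for $n\geq n_0$. Let $z_n=(\rho_n,\omega_n,\theta_n)$, and let $n_*$ be the first time that $\omega_n\notin\mathcal B$. For $n<n_*$, the point $z_n$ lies in a fixed compact set and $|z_{n+1}-z_n|=O(a(n))$.

Let $\varphi_n=\varphi(z_n,X_n,Z_n,X_{n+1},\tilde X_{n+1})$, where $\varphi$ is Lipschitz in $z$ on this set. Let $\hat\varphi(z,i)$ be its mean given $z_n=z$ and $X_n=i$, and let $\bar\varphi(z)$ be its stationary mean. The function

$$\nu(z,\cdot)=(I-P^\theta+ed^T)^{-1}\hat\varphi(z,\cdot)$$

is bounded and Lipschitz in $z$, and it solves $(I-P^\theta)\nu=\hat\varphi-\bar\varphi e$. Therefore, for $n<n_*$,

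$$\varphi_n-\bar\varphi(z_n)=M_{n+1}+\nu(z_n,X_n)-\nu(z_n,X_{n+1}),$$

where the $M_{n+1}$ are bounded martingale differences.

Let $t(n)$ be any of the three step-size sequences. Multiply by $t(l)$ and sum over $n\leq l\leq m$, $l<n_*$. Summation by parts bounds the contribution of $\nu$ by $O(a(n)+A_n)$. Doob's inequality handles the martingale, and we obtain

$$\mathbb E\sup_{m\geq n}\Big|\sum_{l=n}^m1_{\{l<n_*\}}\,t(l)\big(\varphi_l-\bar\varphi(z_l)\big)\Big|=O\big(\sqrt{A_n}\big). \tag{10}$$

Each such series therefore converges almost surely. Its sums over all time intervals are also uniformly small with probability tending to one as $n_0\to\infty$.

*Step 4: the critic stays trapped.* Let $Y_n=G(\theta_n,\omega_n)$. While the iterates remain in $\mathcal B$, Taylor's theorem and Equation (8) give

$$Y_{n+1}-Y_n\leq-\frac{\epsilon}{4}\,b(n)\,|\nabla_\omega G(\theta_n,\omega_n)|^2+O(c(n))+O(a(n)^2)+\zeta_n, \tag{11}$$

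where $\zeta_n$ is a sum of two terms of the kind in Equation (10). Work on the event that the sum of these stopped terms over every interval has absolute value at most $h$. Its probability tends to one. If $2h\leq Y_n$, then Equation (7) and $c(n)=o(b(n))$ make the first two terms on the right of Equation (11) sum to at most zero, for $n_0$ large.

We claim that $\omega_n\in\mathcal B$ and $Y_n<4h$ for all $n\geq n_0$. Initially $Y_{n_0}<2h$. Suppose the claim holds for $n<m$. Then $G_0(\omega_{m-1})<5h$, so $\omega_{m-1}\in\mathcal B'$ and, for $n_0$ large, $\omega_m\in\mathcal B$. Let $l<m$ be the last time with $Y_l<2h$. We have $Y_{l+1}\leq2h+O(a(n_0))$. Summing Equation (11) from $l+1$ to $m-1$ gives

$$Y_m\leq3h+O\big(a(n_0)+A_{n_0}\big)<4h .$$

The claim follows, so $n_*=\infty$ on this event.

*Step 5: the actor.* On the same event, let $\Theta_n=\bar\theta-\theta_n\geq0$. Equation (9) gives a constant $\kappa'>0$ such that

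$$\Theta_{n+1}\leq\max\{0,\ \Theta_n-\kappa'c(n)+\zeta_n'\},$$

where $\sum_n\zeta'_n$ converges almost surely by Equation (10). Iterating from time $l$ gives

$$\Theta_n\leq\max\Big\{\Theta_l+\sum_{j=l}^{n-1}\big(\zeta'_j-\kappa'c(j)\big),\ \max_{l<i\leq n}\sum_{j=i}^{n-1}\zeta'_j\Big\}.$$

The first entry tends to $-\infty$ as $n\to\infty$. The second tends to zero as $l\to\infty$, uniformly in $n$. Hence $\theta_n\to\bar\theta$. □

## 6. CONCLUDING REMARKS

The global optimality theorem of PBB can hold on a compact subset of the Grassmannian only if the representable functions form a linear space. Otherwise, the worst-case number of local minimum values is at least the compression ratio. Assuming that the value function is representable permits nonconvexity of order $\sqrt{1-\gamma}$ and no more.

These are worst-case results, in which the MDP is chosen after the family. Theorem 3.2 does not bound the gaps between the local minimum values. Theorem 5.1 concerns initialization near a prescribed parameter, and its cost gap depends on the family. None of this excludes good families for a restricted class of MDPs.

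Two questions remain. The extremal families of Theorem 3.3 are unions of projective spaces, so connected analytic families may obey a stronger lower bound. It would also be useful to know whether $c_N$ in Theorem 4.5 can be made independent of $N$.

## REFERENCES

P. Auer, M. Herbster, and M. K. Warmuth. 1996. Exponentially many local minima for single neurons. In *Advances in Neural Information Processing Systems*, Vol. 8.

L. C. Baird. 1995. Residual algorithms: Reinforcement learning with function approximation. In *Proceedings of the 12th International Conference on Machine Learning*. 30–37.

A. Ben-Tal and M. Teboulle. 1990. A geometric property of the least squares solution of linear equations. *Linear Algebra and Its Applications* 139.

A. Benveniste, M. Métivier, and P. Priouret. 1990. *Adaptive Algorithms and Stochastic Approximations*. Springer.

S. Bhatnagar, V. S. Borkar, and K. J. Prabuchandran. 2013. Feature search in the Grassmanian in online reinforcement learning. *IEEE Journal of Selected Topics in Signal Processing* 7, 5, 746–758.

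V. S. Borkar. 2008. *Stochastic Approximation: A Dynamical Systems Viewpoint*. Cambridge University Press.

D. Braess. 1986. *Nonlinear Approximation Theory*. Springer.

C. Christof. 2021. On the stability properties and the optimization landscape of training problems with squared loss for neural networks and general nonlinear conic approximation schemes. *Journal of Machine Learning Research* 22. arXiv:2011.03293.

D. Di Castro and S. Mannor. 2010. Adaptive bases for reinforcement learning. In *Machine Learning and Knowledge Discovery in Databases*. 312–327.

O. Hanner and H. Rådström. 1951. A generalization of a theorem of Fenchel. *Proceedings of the American Mathematical Society* 2.

I. Menache, S. Mannor, and N. Shimkin. 2005. Basis function adaptation in temporal difference reinforcement learning. *Annals of Operations Research* 134, 1, 215–238.

Y. Ollivier. 2018. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869.

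K. J. Prabuchandran, S. Bhatnagar, and V. S. Borkar. 2016. Actor-critic algorithms with online feature adaptation. *ACM Transactions on Modeling and Computer Simulation* 26, 4, Article 24.

L. Venturi, A. S. Bandeira, and J. Bruna. 2019. Spurious valleys in one-hidden-layer neural network optimization landscapes. *Journal of Machine Learning Research* 20. arXiv:1802.06384.

J. M. Wolfe. 1974. On the unicity of nonlinear approximation in smooth spaces. *Journal of Approximation Theory* 12.

H. Yu and D. P. Bertsekas. 2009. Basis function adaptation methods for cost approximation in MDP. In *Adaptive Dynamic Programming and Reinforcement Learning*. IEEE, 74–81.

R. Y. Zhang, C. Josz, S. Sojoudi, and J. Lavaei. 2018. How much restricted isometry is needed in nonconvex matrix recovery? In *Advances in Neural Information Processing Systems*, Vol. 31.
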